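# Deterministic Garrisons and a Square-Root Ladder in the Generalized Colonel Blotto Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Colonel Blotto game replaces the winner-take-all rule by an arctangent of steepness $k$, with the aim of obtaining deterministic strategies. In this paper, we ask how much of an optimal strategy really is deterministic. The question is answered as $k\to\infty$, for fixed budgets $R^a>R^b$ and normalized battlefield values satisfying $2R^a\max_i v_i<R^b$. In every equilibrium, the least amount that the richer player ever places on battlefield $i$ is asymptotic to $\sqrt{2(R^a-R^b)R^av_i/(\pi R^bk)}$. The poorer player either abandons the battlefield or exceeds this garrison. The garrison is the first rung of a ladder of $\log_2\log k-O(1)$ narrow clusters, which the players occupy alternately. For fixed $j$, the $j$-th gap has order $k^{-1+2^{-j}}$, and we determine the leading constants of the gaps and of the probabilities. The main tool is a decoupling theorem: under the same assumptions, the hard budgets can be replaced by prices with an error of $O(k^{-2}\log^4k)$.

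## I. Introduction

The Colonel Blotto game (CBG) is a basic model of competitive resource allocation in security, communications and elections. Two players divide fixed budgets among several battlefields, and the larger allocation wins each one. Its equilibria are usually mixed [2], [3], which is inconvenient when resources must be installed in advance. For this reason, Ferdowsi, Sanjab, Saad and Başar [1] introduced the *generalized Colonel Blotto game* (GCBG), in which the share of a battlefield is an arctangent of $k$ times the difference of the allocations. They proposed that the richer player match the opponent and add a margin. For large $k$, their margin on a battlefield of value $v_i$ is asymptotically proportional to $\sqrt{v_i}$.

The computation in [1] concerns the min-max problem, in which the poorer player's allocation is observed. It does not establish a saddle point, and in the regime studied here there is no pure equilibrium for large $k$. A mixed strategy can still have a deterministic part, namely the resources that are present on a battlefield in every realization. We therefore ask: *how large is this part, does it obey the square-root rule of [1], and how does randomization begin above it?*

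The existing literature does not resolve equilibria at this scale. For the CBG, equilibrium marginals are obtained from the General Lotto relaxation [4], in which budgets hold in expectation. They are then coupled by joint mixability [5]. The range in which this works was identified in [6], and exact samplers were given in [7]. For Blotto games with smooth success functions, [8] constructs approximate equilibria when there are many battlefields, and [9] treats polynomial payoffs. The closest structural results concern a single contest with exogenous costs. Che and Gale [10] found staggered mass points for a piecewise linear success function. The logistic case is analyzed in [11], [12], and the small-noise limit in [13].

The main contribution of this paper is a description of the lower end of *every exact equilibrium* of the GCBG, with hard budgets and heterogeneous values. We fix $R^a>R^b>2R^a\max_iv_i$, which is the interior of the range of [6], and let $k\to\infty$. In this regime:

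- We show that the equilibrium decouples into single-battlefield contests, up to an error $O(k^{-2}\log^4k)$ (Theorem 1). For this purpose, we prove that joint mixability of the classical marginals is stable in total variation (Corollary 1).
- We find an alternating ladder at the bottom of the two supports, in which each gap is asymptotically a constant times the square root of the previous one, in units of $1/k$ (Theorem 2). To our knowledge, no such cascade has been found in a Blotto game or a contest.
- We show that the richer player's deterministic part does follow the square-root rule, but has total size of order $k^{-1/2}$ (Corollary 2).

Finally, we evaluate the formulas on an example.

## II. Game Model

### A. Classical Colonel Blotto Game

Players $a$ and $b$ have budgets $R^a>R^b>0$. There are $n$ battlefields, with values $v_i>0$ summing to one. Put
$$D=R^a-R^b,\qquad r=R^b/R^a,\qquad q=1-r,\qquad \ell_i=2R^av_i .$$
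Throughout the paper, we assume that
$$\max_i\ell_i<R^b, \tag{1}$$
which implies $n\ge3$. The equilibrium marginals of the CBG are then [4], [6]
$$\omega_i^a=\mathrm{Unif}[0,\ell_i],\qquad \omega_i^b=q\,\delta_0+r\,\mathrm{Unif}[0,\ell_i]. \tag{2}$$
Their feasibility follows from a theorem of Wang and Wang [5], which we use in the following form.

**(W)** *Let each $\tau_i$ be a probability measure on $[a_i,b_i]$ consisting of a nonincreasing density and possibly an atom at $a_i$. Let the means sum to $R$. If $R-\sum_ia_i\ge\max_i(b_i-a_i)$, then the $\tau_i$ are the marginals of a random vector whose coordinates sum to $R$.*

The theorem is stated in [5] for densities. Atoms are included by spreading them over $[a_i,a_i+\epsilon]$ and taking a weak limit.

### B. Generalized Colonel Blotto Game

Let
$$S(u)=\frac12+\frac{\arctan u}{\pi},\qquad P(u)=S'(u)=\frac1{\pi(1+u^2)} .$$
In the GCBG, player $a$ receives
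$$U(x,y)=\sum_{i=1}^n v_i\,S\big(k(x_i-y_i)\big), \tag{3}$$
and player $b$ receives $1-U$. The game is continuous and constant-sum, so it has a value $V$ and a mixed equilibrium $(X,Y)$. Payoffs increase strictly in a player's own allocations, so both budgets are spent almost surely.

**Definition 1.** The *garrison* of a mixed strategy $X$ on battlefield $i$ is $\min\operatorname{supp}X_i$.

The garrisons can be deployed openly before the game without changing the strategy. Below, $C$ and $c$ denote positive constants depending only on $v$, $R^a$ and $R^b$. All estimates are for large $k$ and are uniform over equilibria.

## III. Solution of the GCBG

We first prove a stability property of the marginals (2). We then use it to separate the battlefields, and finally analyze one battlefield at a time.

### A. Stability of the Classical Marginals

Fix either player, with budget $R$ and marginals $\omega_i$. Fix $\eta>0$ with $\ell_i+\eta<R^b$ for all $i$, and let
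$$\Delta=\Big\{x:\ \textstyle\sum_i x_i=R,\ 0\le x_i\le\ell_i+\eta\Big\}.$$
A family of continuous functions $f_i$ on $[0,\ell_i+\eta]$ is *admissible* if $f(x):=\sum_if_i(x_i)\ge0$ on $\Delta$. By (W), we then have $E(f):=\sum_i\int f_i\,d\omega_i\ge0$.

A *pricing* of $f$ with *defect* $\gamma\ge0$ is a family
$$F_i(t)=f_i(t)+\lambda t+c_i\ge0\quad\text{on }[0,\ell_i+\eta],\qquad \lambda R+\sum_ic_i=\gamma .$$
Thus $\sum_iF_i(x_i)=f(x)+\gamma$ on $\Delta$. The least defect $\gamma(f)$ is attained, because $\sum_i\min_t(f_i(t)+\lambda t)-\lambda R$ is continuous and tends to $-\infty$ as $|\lambda|\to\infty$.

To *renormalize* $f$ is to add to the $f_i$ affine functions with a common slope whose sum vanishes on $\Delta$. This changes neither $E(f)$ nor $\gamma(f)$.

**Lemma 1.** *Every admissible family satisfies $\gamma(f)\le C\,E(f)$.*

*Proof.* Write $E=E(f)$. For $j\ne i$ and $t\in[0,\ell_i+\eta]$, put $x_j(i,t)=\ell_j(R-t)/\sum_{l\ne i}\ell_l$. By (1), these numbers lie in $[2\eta',\ell_j-2\eta']$ for some $\eta'>0$. It suffices to find a symmetric unimodal density $\phi$ on $[-\eta',\eta']$ such that, after renormalizing,
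$$f_j*\phi\le CE\quad\text{on }[2\eta',\ell_j-2\eta']. \tag{4}$$
Indeed, $\phi$ is a mixture of centered uniform densities. By (W), there are $n-1\ge2$ variables with density $\phi$ that sum to zero. Adding them to the $x_j(i,t)$ and using admissibility gives
$$f_i(t)\ge-\sum_{j\ne i}(f_j*\phi)(x_j(i,t))\ge-CE,$$
which provides the required pricing.

*Case 1: player $b$.* Put $\Phi_i(s)=\int_0^s(f_i(t)-f_i(0))\,dt$ and $f_0=\sum_if_i(0)$. Renormalize so that $\Phi_1(\ell_1)=0$ and all $f_i(0)$ are equal. Then $E=f_0+r\sum_i\Phi_i(\ell_i)/\ell_i$.

Fix a small $\epsilon>0$. Change the weight of the uniform part of $\omega_i$ by $\pm\epsilon/\ell_i$, and that of $\omega_1$ by $\mp\epsilon/\ell_1$. The total mean is preserved, so (W) gives $E\pm\epsilon\Phi_i(\ell_i)/\ell_i^2\ge0$. Hence $|\Phi_i(\ell_i)|\le CE$ and $|f_0|\le CE$.

Next, move mass $\epsilon$ of $\omega_i$ from $0$ to $\mathrm{Unif}[0,s]$, and lower the uniform weight of $\omega_1$ by $\epsilon s/\ell_1$. Now (W) gives $E+\epsilon\Phi_i(s)/s\ge0$. Hence $\Phi_i\ge-CE$ on $[0,\ell_i]$.

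For the upper bound, let $M=\Phi_i(z)\ge0$ be the largest value of any $\Phi_j$ on $[0,\ell_j]$. We may assume $0<z<\ell_i$. For $j\neq i$, put $s_j=\min(\ell_j,R-z)$, and define $p$ by
$$p\sum_{j\ne i}s_j=2R-z-\ell_i .$$
Then $p\le1$. If two of the $s_j$ equal $R-z$, their sum is already large enough. Otherwise, truncation removes at most $z$ from $\sum_{j\ne i}\ell_j\ge2R-\ell_i$.

Apply (W) to $\mathrm{Unif}[z,\ell_i]$ and the laws $(1-p)\delta_0+p\,\mathrm{Unif}[0,s_j]$, $j\ne i$. We obtain
$$0\le f_0+\frac{\Phi_i(\ell_i)-M}{\ell_i-z}+p\sum_{j\ne i}\frac{\Phi_j(s_j)}{s_j}.$$
For either value of $s_j$, we have $\Phi_j(s_j)/s_j\le CE+Ms_j/(R-z)^2$. Therefore
$$M\le CE+M\,\frac{(\ell_i-z)(2R-z-\ell_i)}{(R-z)^2}=CE+M\Big(1-\frac{(R-\ell_i)^2}{(R-z)^2}\Big).$$
By (1), $M\le CE$. Thus $|\Phi_j|\le CE$, and (4) holds with $\phi$ uniform.

*Case 2: player $a$.* We first construct a coupling of the $\omega_i$ with a positive continuous density on a convex, relatively open subset $\Omega$ of $\{\sum x_i=R\}$. The $i$-th projection of $\Omega$ will be $(0,\ell_i)$.

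Center the variables. By (1), the half-lengths $\ell_i/2$ are the sides of a strictly convex polygon. For a triangle, we use the classical disc construction [2]. Let $w_1,w_2,w_3$ be the side vectors, and let $\zeta$ be the planar projection of a uniform point on the unit sphere. The variables $\langle w_i,\zeta\rangle$ are uniform on the right intervals and sum to zero, and $\zeta$ has a positive continuous density on the open disc.

For $n>3$, cut off a triangle along a diagonal. Take the couplings for the two pieces, with diagonal variables $Z$ and $-Z$, and make them conditionally independent given $Z$. (A similar gluing is used in [7].) The new density is a constant multiple of the product of the two densities. The stated properties therefore follow by induction.

Choose a compact convex $\mathcal K\subset\Omega$ whose projections contain the intervals in (4). Choose a smooth, radially decreasing density $\hat\phi$ on $\{\sum z_i=0\}$, supported in a ball of radius at most $\eta'$, with $\mathcal K+\operatorname{supp}\hat\phi\subset\Omega$. Its coordinates share a symmetric unimodal density $\phi$.

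Since $f\ge0$ and its mean under the coupling is $E$, its integral over $\mathcal K+\operatorname{supp}\hat\phi$ is at most $CE$. Hence
$$(f*\hat\phi)(x)=\sum_j(f_j*\phi)(x_j)$$
and its tangential derivatives up to order two are $O(E)$ on $\mathcal K$. Differentiating along $e_j-e_l$ and then $e_j-e_m$, with $j,l,m$ distinct, gives $(f_j*\phi)''=O(E)$ on the projection of $\mathcal K$. At a fixed point of $\mathcal K$, the first derivatives $(f_j*\phi)'$ agree up to $O(E)$, and the values sum to $O(E)$. Renormalizing gives (4). ∎

A truncation extends Lemma 1 to nearby marginals.

**Proposition 1.** *There is $c_0>0$ with the following property. Let $(F_i)$ be a pricing of an admissible $f$ with least defect $\gamma$. Let $\tau_i$ be probability measures on $[0,\ell_i+\eta]$ with $\|\tau_i-\omega_i\|_{TV}\le c_0$. Then*
$$\sum_i\int F_i\,d\tau_i\ge(1+c_0)\gamma .$$

*Proof.* Put $F_i^\flat=\min(F_i,\gamma)$. Since $F_i\ge0$ and $\sum_iF_i(x_i)\ge\gamma$ on $\Delta$, the family $f_i^\flat=F_i^\flat-\gamma/n$ is admissible. Since $F_i^\flat\le F_i$, every pricing of $f^\flat$ yields a pricing of $f$ with the same defect. Thus $\gamma(f^\flat)\ge\gamma$, and Lemma 1 gives
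$$\sum_i\int F_i^\flat\, d\omega_i\ge\gamma+\gamma/C .$$
As $0\le F_i^\flat\le\gamma$, replacing $\omega$ by $\tau$ costs at most $nc_0\gamma$. Take $c_0=1/((n+1)C)$. ∎

**Corollary 1.** *If the means of these $\tau_i$ sum to $R$, then the $\tau_i$ are the marginals of a law on $\Delta$.*

*Proof.* Otherwise, separation gives an admissible $f$ with $\sum_i\int f_i\,d\tau_i<0$. Then $\sum_i\int F_i\,d\tau_i<\gamma$, contrary to Proposition 1. ∎

### B. Decoupling the Battlefields

Fix an equilibrium $(X,Y)$. The family $V/n-v_i\mathbb E\,S(k(t-Y_i))$ is admissible for $a$, and there is an analogous family for $b$. Their least-defect pricings have the form
$$F_i^a(t)=c_i^a+\lambda^at-v_i\mathbb E\,S(k(t-Y_i)),\qquad F_i^b(t)=c_i^b+\lambda^bt-v_i\mathbb E\,S(k(t-X_i)),$$
where
$$\sum_ic_i^a+\lambda^aR^a=V+\gamma^a,\qquad \sum_ic_i^b+\lambda^bR^b=1-V+\gamma^b. \tag{5}$$
We use these formulas for all real $t$, and put $\gamma=\gamma^a+\gamma^b$. By optimality, $\sum_iF_i^a(X_i)=\gamma^a$ and $\sum_iF_i^b(Y_i)=\gamma^b$ almost surely.

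**Lemma 2.** *We have*
$$\gamma+\sum_i\int F_i^a\,d\omega_i^a+\sum_i\int F_i^b\,d\omega_i^b\le C\,\frac{\log k}{k}. \tag{6}$$
*As $k\to\infty$, the marginals converge weakly to (2), and*
$$\lambda^a\to\frac r{2R^a},\qquad\lambda^b\to\frac1{2R^a},\qquad c_i^a\to qv_i,\qquad c_i^b\to0 .$$
*Moreover, $F_i^a,F_i^b\ge0$ on $[0,\infty)$, and the supports of $X_i$ and $Y_i$ lie in $[0,\ell_i+o(1)]$.*

*Proof.* Let $\xi$ be standard Cauchy, so that $S(k(t-y))=\Pr(y\le t+\xi/k)$. Against $\omega_i^b$, an allocation $t\geq0$ earns a share of at most
$$q+rt/\ell_i+\mathbb E\min\big(|\xi|/(k\ell_i),1\big)=q+rt/\ell_i+O(\log k/k).$$
Against $\omega_i^a$, it earns at most $t/\ell_i+O(\log k/k)$. Hence $V=1-r/2+O(\log k/k)$, and the classical strategies are $O(\log k/k)$-optimal. Both admissible families therefore have $E=O(\log k/k)$, and Lemma 1 gives (6).

Pass to a subsequence along which $X_i$ and $Y_i$ converge in law, with limiting distribution functions $G_i^a$ and $G_i^b$. By (6), $F_i^a$ and $F_i^b$ tend to zero in $L^1[0,\ell_i]$. So the coefficients converge, and we keep their names for the limits. We obtain
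$$v_iG_i^b(t)=c_i^a+\lambda^at\ \text{ on }(0,\ell_i),\qquad v_iG_i^b(t)\le c_i^a+\lambda^at\ \text{ on }(\ell_i,\ell_i+\eta),$$
and the same with the players exchanged.

Since $\omega_i^b$ has an atom at zero, (6) gives $F_i^b(0)\to0$. Hence $0\le c_i^b\le v_iG_i^a(0)/2=c_i^b/2$, so $c_i^b=0$. By (5), $\lambda^b=1/(2R^a)$, and $G_i^a$ is uniform on $[0,\ell_i]$.

Before the limit, $F_i^b(t)\ge c_i^b+\lambda^bt-v_i$. Thus $F_i^b\ge0$ on $[0,\infty)$ for large $k$. It follows that $F_i^b\le\gamma$ on the support of $Y_i$, which therefore lies in $[0,\ell_i+o(1)]$.

Now $G_i^b(\ell_i)=1$, so the two displayed relations force $c_i^a+\lambda^a\ell_i=v_i$. Summing over $i$ and comparing with (5) gives the limits of $\lambda^a$ and $c_i^a$. The remaining assertions for $a$ follow as they did for $b$. ∎

From now on, we measure allocations in units of $1/k$. Fix a battlefield $i$, let $\mu$ and $\nu$ be the laws of $kX_i$ and $kY_i$, and put $L=k\ell_i$. Define
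$$A(x)=\frac{F_i^a(x/k)}{v_i}=a_0+\alpha x-S*\nu(x),\qquad B(y)=\frac{F_i^b(y/k)}{v_i}=b_0+\beta y-S*\mu(y).$$
By Lemma 2, $a_0\to q$, $\alpha\sim r/L$ and $\beta\sim1/L$. Both functions are nonnegative on $[0,\infty)$. Also, $A\le C\gamma$ on $\operatorname{supp}\mu$ and $B\le C\gamma$ on $\operatorname{supp}\nu$. Consequently, for $x\in\operatorname{supp}\mu$ and $h>0$,
$$\int\big[S(x+h-y)-S(x-y)\big]\,d\nu(y)\le\alpha h+C\gamma, \tag{7}$$
and symmetrically for $b$. If $h\ge1$, the integrand is at least $1/4$ on $[x,x+h]$.

**Lemma 3.** *Let $t_1=\min\operatorname{supp}\mu$. Then $t_1\ge c\sqrt k$, and $B'\ge\beta/2$ on $[0,t_1/2]$. The measure $\nu$ has mass $q+o(1)$ on $[0,C\log k]$ and no mass on $(C\log k,t_1/2]$.*

*Proof.* Since $A(t_1)\le C\gamma$, we have $S*\nu(t_1)\ge q-o(1)$. Hence $\nu([0,t_1+C])\ge q/4$. Apply (7) at $t_1$ with $h=t_1+1$. On this interval the integrand is at least $c/h$, so $c/h\le\alpha h+C\gamma$. By (6), this gives $t_1\ge c\sqrt k$. Weak convergence gives $t_1=o(k)$.

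Fix a small $\epsilon>0$ and let $y\le t_1-\epsilon\sqrt k$. For every fixed $\epsilon'>0$,
$$P*\mu(y)\le\frac{\mu([0,\epsilon'k])}{\epsilon^2k}+O\big((\epsilon'k)^{-2}\big).$$
By weak convergence, $P*\mu(y)=o(1/k)$. So $B'\ge\beta/2$ on $[0,t_1-\epsilon\sqrt k]$. Since $B(0)\ge0$, the mass of $\nu$ in this interval lies in $[0,C\log k]$.

Now apply (7) with $h=\epsilon\sqrt k$. It gives $\nu([t_1-h,t_1+h])\le Ch(\alpha h+\gamma)\le C\epsilon^2+o(1)$. Therefore
$$q-o(1)\le S*\nu(t_1)\le\nu([0,C\log k])+C\epsilon^2+o(1).$$
Let $\epsilon\to0$. The matching upper bound follows from weak convergence. ∎

The bound (6) is too coarse for the ladder, whose higher rungs have probabilities well below $1/k$. We improve it by smoothing both strategies in the same way, so that the two errors nearly cancel.

**Theorem 1.** *Assume (1), and let $(X,Y)$ be any equilibrium. Then $\gamma=O(k^{-2}\log^4k)$. Hence, on every battlefield, each point of $\operatorname{supp}X_i$ maximizes*
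$$v_i\mathbb E\,S(k(t-Y_i))-\lambda^at,\qquad t\ge0,$$
*up to $O(k^{-2}\log^4k)$, and likewise for $b$. Moreover, $(X,Y)$ is an $O(k^{-2}\log^4k)$-equilibrium of the game in which budgets hold only in expectation.*

*Proof.* Let $T=\log^2k$, and let $\phi_T$ be the uniform density on $[-T,T]$. Fix $\epsilon=\min(c_0,1)/7$. On each battlefield, choose a $C/k$-Lipschitz function $0\le\chi\le1$ that equals one on $[2\epsilon L,(1-2\epsilon)L]$ and vanishes outside $[\epsilon L,(1-\epsilon)L]$. Put
$$\tilde\mu=(1-\chi)\mu+\phi_T*(\chi\mu),\qquad \tilde\nu=(1-\chi)\nu+\phi_T*(\chi\nu).$$
Masses and means are unchanged.

On $J=[3\epsilon L,(1-3\epsilon)L]$, the measure $\tilde\mu$ has density $\phi_T*\mu$. Since $B'=\beta-P*\mu$,
$$\beta-\phi_T*P*\mu=\frac{B(\cdot+T)-B(\cdot-T)}{2T}.$$
By (6), the right side has $L^1(J)$ norm at most $T^{-1}\int_0^LB=o(1)$. Also, $\|\phi_T*P-\phi_T\|_1\to0$. Thus $\tilde\mu$ is within $6\epsilon+o(1)$ of $\mathrm{Unif}[0,L]$ in total variation.

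The same argument applies to $\tilde\nu$ on $J$. Move its mass in $[0,C\log k]$ to zero. By Lemma 3, this does not increase $\int B\,d\tilde\nu$, and the result is within $6\epsilon+o(1)$ of $q\delta_0+r\,\mathrm{Unif}[0,L]$.

Apply Proposition 1 to both players, and subtract the identities $\sum_i\mathbb EF_i^a(X_i)=\gamma^a$ and $\sum_i\mathbb EF_i^b(Y_i)=\gamma^b$. This gives
$$c_0\gamma\le\sum_iv_i\Big[\int A\,d(\tilde\mu-\mu)+\int B\,d(\tilde\nu-\nu)\Big].$$
The affine parts of $A$ and $B$ cancel. The function $Q=\phi_T*S-S$ is odd, so each bracket equals
$$\iint\big(\chi(y)-\chi(x)\big)\,Q(x-y)\,d\mu(x)\,d\nu(y).$$
Here $|Q|\le1$, and $|Q(u)|\le CT^2/|u|^3$ for $|u|\ge2T$. By (6) and both versions of (7),
$$(\mu\otimes\nu)\{|x-y|\le h\}\le Ch/k\qquad(h\ge T).$$
Each bracket is therefore at most
$$\frac Ck\Big(\frac{T^2}k+T^2\int_T^\infty\frac{h}{k}\,\frac{dh}{h^3}\Big)\le\frac{CT^2}{k^2}.$$
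This bounds $\gamma$. The remaining statements follow from (5) and the nonnegativity of $F_i^a$ and $F_i^b$ on $[0,\infty)$. ∎

Put $\bar\gamma=Ck^{-2}\log^4k$ and $\vartheta=Ck^{-3/2}\log^2k$, with sufficiently large constants. Then $A\le\bar\gamma$ on $\operatorname{supp}\mu$, $B\le\bar\gamma$ on $\operatorname{supp}\nu$, and $\bar\gamma\le\vartheta$.

**Lemma 4.** *We have $|A'|\le\vartheta$ on $\operatorname{supp}\mu$, and $|B'|\le\vartheta$ on $\operatorname{supp}\nu\cap[1,\infty)$. Moreover, $\operatorname{supp}\nu\cap[0,t_1/2]=\{0\}$.*

*Proof.* Since $|P'|\le P$, the function $\log(P*\nu)$ is $1$-Lipschitz. So (7) with $h=1$ gives $|A''|\le P*\nu\le C/k$ within distance one of any $x\in\operatorname{supp}\mu$. Now use $A(x)\le\bar\gamma$ and $A(x\pm h)\ge0$ with $h=\sqrt{k\bar\gamma}$. The argument for $B$ is the same.

Suppose that $y\in\operatorname{supp}Y$ has $0<ky_i\le C\log k$. Some other coordinate satisfies $y_l\ge R^b/n$. Transfers in both directions between $i$ and $l$ are feasible, so
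$$v_iB_i'(ky_i)=v_lB_l'(ky_l),$$
where the subscripts indicate the battlefield. The left side is at least $c/k$ by Lemma 3, while the right side is at most $\vartheta$. This is impossible, and Lemma 3 completes the proof. ∎

### C. The Ladder

Assign the even indices to $b$ and the odd indices to $a$. Let $t_0=0$ and $t_1=\min\operatorname{supp}\mu$. For $j\ge2$, let $t_j$ be the first point of its owner's support in $[t_{j-2}+1,\infty)$. The *$j$-th rung* $\sigma_j$ is the owner's marginal restricted to $[t_j,t_j+1)$. Let $m_j$ be its mass, and put $d_j=t_j-t_{j-1}$. Finally, set
$$N=\frac{16\pi qL}{r}=\frac{32\pi kDR^av_i}{R^b}.$$

**Theorem 2.** *Assume (1). For every $\epsilon>0$ there is $K$, depending also on $v,R^a,R^b$, such that the following holds for every equilibrium, every battlefield, and every $j\ge1$ with $N^{2^{-j}}\ge K$. Here $u\approx w$ means $|u/w-1|\le\epsilon$.*

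*(a) The points alternate, $0=t_0<t_1<\dots<t_{j+2}$, with gaps*
$$d_1\approx\frac{N^{1/2}}{4\pi},\qquad d_j\approx\frac{N^{2^{-j}}}{2\pi}\quad(j\ge2).$$

*(b) We have $\operatorname{supp}\nu\cap[0,t_2)=\{0\}$. The support of the owner of rung $j$ meets $[t_j,t_{j+2})$ only in $[t_j,t_j+k^{-1/5}]$.*

*(c) The probabilities satisfy*
$$m_0\approx q,\qquad m_1\approx\frac{N^{1/2}}{4\pi L},\qquad m_2\approx\frac r{\pi L},\qquad m_{j+2}\approx2N^{-2^{-j}}m_j .$$

The condition on $j$ allows $\log_2\log k-O(1)$ rungs. The mechanism is that a rung of mass $m$ offers the opponent a marginal gain of about $m/(\pi u^2)$ at distance $u$ above it. The opponent's next rung sits where this gain equals the marginal cost left over from the earlier rungs.

*Proof.* Let $\rho_j$ be the owner's marginal restricted to $[t_j,\infty)$, so that $\rho_j=\sigma_j+\rho_{j+2}$. Let $\Psi_j$ be $B$ for even $j$ and $A$ for odd $j$. Define $H_j$ by
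$$\Psi_j=H_j-S*\rho_{j+1}.$$
With $H_{-1}(x)=a_0+\alpha x$, we have
$$H_0(y)=b_0+\beta y,\qquad H_j=H_{j-2}-S*\sigma_{j-1}\quad(j\ge1). \tag{8}$$
If $d_1,\dots,d_j\ge2$, then $H_j''$ is nonnegative and nonincreasing on $[t_j,\infty)$. Put
$$\kappa_j=\frac{m_{j-1}}{\pi d_j^3},\qquad\Lambda_j=\int_0^\infty\frac{H_j''(t_j+u)}{1+u}\,du,\qquad\Lambda_{-1}=\Lambda_0=0 .$$
By (8),
$$\Lambda_j\le\Lambda_{j-2}+C\kappa_j\log d_j. \tag{9}$$

*A tail estimate.* Let $t\ge t_j$ lie in the support of the owner of $j$. Since $\Psi_j(t+h)\ge\Psi_j(t)-\bar\gamma$,
$$\rho_{j+1}([t,t+h])\le4\big(H_j(t+h)-H_j(t)+\bar\gamma\big)\qquad(h\ge1).$$
Bound the increment of $H_j$ by $h|H_j'(t)|+h\int_0^hH_j''(t_j+u)\,du$, and integrate against $2h^{-3}dh$. For $g\ge1$, this gives
$$\int_{[t+g,\infty)}\frac{d\rho_{j+1}(y)}{(y-t)^2}\le C\Big(\frac{|H_j'(t)|}g+\Lambda_j+\bar\gamma\Big). \tag{10}$$

*The induction.* We prove the following statements in the order $(\mathrm C_0),(\mathrm A_1),(\mathrm B_1),(\mathrm C_1),(\mathrm A_2),\dots$

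- $(\mathrm A_j)$ For $j=1$: $d_1^2\sim m_0/(\pi\alpha)$. For $j=2$: $m_1\sim\beta d_1$ and $d_2^2\sim d_1/\pi$. For $j\ge3$: $m_{j-1}\sim\kappa_{j-2}d_{j-1}^2$ and $d_j^2\sim d_{j-1}/(2\pi)$.
- $(\mathrm B_j)$ We have $\Lambda_j+\vartheta\le\kappa_j\log^3d_j$ and $|H_j'(t_j)|\le C\kappa_j\log^3d_j$. Also, $H_j''(t_j+u)\sim2\kappa_j$ for $0\le u\le d_j^{2/3}$.
- $(\mathrm C_j)$ We have $d_{j+2}\ge(t_{j+2}-t_j)^{1/3}$, and
$$\rho_{j+1}([t_{j+1},t_{j+2}])\ge(1-o(1))\big(H_j(t_{j+2})-H_j(t_j)\big).$$

Step $j\ge2$ is performed when $d_{j-1}$ exceeds a large constant. In that step, $o(1)$ and $\sim$ refer to $d_{j-1}\to\infty$, uniformly in $j$ and $k$. In steps $0$ and $1$, they refer to $k\to\infty$.

These errors do not accumulate. The proofs of $(\mathrm B_j)$ and $(\mathrm C_j)$ use earlier asymptotic relations only up to a factor of two. The error in $(\mathrm A_j)$ involves only the errors in $(\mathrm B_{j-2})$ and $(\mathrm C_{j-2})$, together with terms bounded directly. The points $t_{j+2}$ exist because $t_j=o(k)$ throughout, whereas both supports reach $(1-o(1))L$.

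*Proof of $(\mathrm C_j)$.* Put $W=t_{j+2}-t_j$, $p=H_j'(t_{j+2})$ and $M=H_j(t_{j+2})-H_j(t_j)$. We first show that
$$W\to\infty,\qquad\Lambda_j+\vartheta=o(p),\qquad M\ge pW/3. \tag{11}$$
For $j=0$, this holds because $p=\beta$ and, by Lemma 4, $W\ge t_1/2$.

Let $j\ge1$. By $(\mathrm C_{j-1})$, $d_{j+1}\ge d_j^{1/3}$. On the interval $I=[t_j,t_j+d_j^{1/3}/2]$, (10) and $(\mathrm B_j)$ give
$$|P'*\rho_{j+1}|\le\frac C{d_{j+1}}\int\frac{d\rho_{j+1}(y)}{(y-t_j)^2}\le\frac{C\kappa_j\log^3d_j}{d_{j+1}}=o(\kappa_j).$$
Hence $\Psi_j''\ge\kappa_j$ on $I$. Suppose that two of the owner's support points in $I$ are at distance $u$. Nonnegativity of $\Psi_j$ at their midpoint gives
$$u^2\le\frac{8\bar\gamma}{\kappa_j}\le\frac{8\bar\gamma\log^3k}{\vartheta}\le k^{-2/5}. \tag{12}$$
Thus $W\ge d_j^{1/3}/2$. By $(\mathrm B_j)$, $p\ge c\kappa_jd_j^{1/3}$, so $|H_j'(t_j)|+\Lambda_j+\vartheta=o(p)$. Since $H_j'$ is concave, $M\ge W(H_j'(t_j)+p)/2$. This proves (11).

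Write $t=t_{j+2}$ and $g=W^{1/3}$. Since $\Psi_j(t)\le\bar\gamma$ and $\Psi_j(t_j)\ge0$,
$$\int\big[S(t-y)-S(t_j-y)\big]\,d\rho_{j+1}(y)\ge M-\bar\gamma=(1-o(1))M .$$
By Lemma 4, $P*\rho_{j+1}(t)=p-\Psi_j'(t)\le2p$. The interval $|y-t|\le g$ therefore contributes at most $Cpg^2=o(M)$.

For $y>t+g$, the integrand is at most $W/(y-t)^2$. By (10), this range contributes at most $CW(p/g+\Lambda_j+\bar\gamma)=o(M)$.

Hence $\rho_{j+1}$ has mass at least $(1-o(1))M>0$ below $t-g$. This proves both parts of $(\mathrm C_j)$.

*Proof of $(\mathrm A_j)$.* Put $p=H_{j-2}'(t_j)$. For $j=1$, we have $p=\alpha$. For $j\ge2$, we first determine $m_{j-1}$ and $p$. Let
$$h(u)=H_{j-2}(t_{j-2}+u)-H_{j-2}(t_{j-2}).$$
If $j=2$, then $h(u)=\beta u$. If $j\ge3$, then $d_{j-1}\asymp d_{j-2}^{1/2}$, and $(\mathrm B_{j-2})$ gives
$$h(u)\sim\kappa_{j-2}u^2,\qquad h'(u)\sim2\kappa_{j-2}u\qquad(d_{j-1}\le u\le2d_{j-1}).$$
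In both cases, $h$ is increasing for $u\ge d_{j-1}$.

By $(\mathrm C_{j-1})$, $t_{j+1}>t_j$. So the mass of $\rho_{j-1}$ in $[t_{j-1},t_j]$ is exactly $m_{j-1}$, and $(\mathrm C_{j-2})$ gives
$$m_{j-1}\ge(1-o(1))\,h(d_{j-1}+d_j).$$
Comparing $\Psi_{j-2}$ at $t_{j-2}$ and at $t_{j-1}+\sqrt{d_{j-1}}$ gives
$$(1-o(1))\,m_{j-1}\le h\big(d_{j-1}+\sqrt{d_{j-1}}\big)+\bar\gamma .$$
Since $\bar\gamma=o(h(d_{j-1}))$, these inequalities imply
$$d_j=o(d_{j-1}),\qquad m_{j-1}\sim h(d_{j-1}),\qquad p\sim h'(d_{j-1}). \tag{13}$$

For every $j\ge1$, we now have $\Lambda_{j-2}+\vartheta=o(p)$. Put
$$w=H_j'(t_j)=\Psi_j'(t_j)+P*\rho_{j+1}(t_j).$$
Lemma 4 and (10), with $g=d_{j+1}\ge d_j^{1/3}$, give $|w|\le C(|w|/d_{j+1}+\Lambda_j+\vartheta)$. Absorbing the first term and using (9), we get
$$|w|\le C(\Lambda_j+\vartheta)\le o(p)+C\kappa_j\log d_j. \tag{14}$$
On the other hand, (8) gives $w=p-(1+o(1))\kappa_jd_j$. Therefore
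$$\kappa_jd_j\sim p,\qquad\text{that is,}\qquad d_j^2\sim\frac{m_{j-1}}{\pi p}. \tag{15}$$
Together with (13), this is $(\mathrm A_j)$.

*Proof of $(\mathrm B_j)$.* By (15), $\kappa_1\asymp k^{-3/2}$, so $\vartheta\le C\kappa_1\log^2d_1$. Likewise, $\kappa_2\asymp k^{-5/4}$, so $\vartheta=o(\kappa_2)$.

For $j\ge3$, we have $\kappa_j\asymp\kappa_{j-2}d_j$ and $\log d_{j-2}\asymp\log d_j$. By $(\mathrm B_{j-2})$, both $\Lambda_{j-2}+\vartheta$ and the maximum of $H_{j-2}''$ on $[t_j,\infty)$ are then $o(\kappa_j)$.

In all cases, (9) and (14) give the two inequalities in $(\mathrm B_j)$. The estimate for $H_j''$ follows from (8) and $-P'(u)\sim2/(\pi u^3)$. This completes the induction.

*Conclusion of the proof.* Lemmas 3 and 4 give $m_0\to q$ and the first assertion of (b). The second assertion follows from (12).

The expressions in (a) solve the gap recursions in $(\mathrm A_j)$ exactly, with $m_0=q$ and $\alpha=r/L$. Each recursion halves the logarithmic error inherited from the previous step. So the total error is at most twice the largest one-step error. For large $K$, the induction can therefore be continued through step $j+3$, and (a) follows.

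Finally, substituting (a) into $m_1\sim\beta d_1$ and $m_{j+1}\sim m_{j-1}d_{j+1}^2/(\pi d_j^3)$ gives (c). ∎

Returning to the original units answers our question.

**Corollary 2.** *Assume (1), and let $k\to\infty$. Every optimal strategy of player $a$ has garrison*
$$\min\operatorname{supp}X_i=(1+o(1))\sqrt{\frac{2DR^a\,v_i}{\pi R^b\,k}}$$
*on battlefield $i$. Every optimal strategy of player $b$ allocates nothing there with probability $q+o(1)$, and otherwise allocates strictly more than this garrison. In particular, there is no pure equilibrium for large $k$.*

*Proof.* Any two optimal strategies form an equilibrium. Apply Theorem 2 with $j=1$, and divide $t_1$ by $k$. ∎

The margins of [1] converge to $D\sqrt{v_i}/\sum_l\sqrt{v_l}$. The garrison vector thus has the same limiting direction. However, the margins use the whole surplus $D$, whereas the garrisons use an amount of order $k^{-1/2}$.

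## IV. An Illustrative Example

Take $R^a=10$ and $R^b=5$, with four battlefields of value $0.16$ and four of value $0.09$. Condition (1) reads $3.2<5$. The limiting margins of [1] are $0.714$ and $0.536$. The garrisons are asymptotic to $1.009\,k^{-1/2}$ and $0.757\,k^{-1/2}$. Both pairs have ratio $4:3$.

On a battlefield of value $0.16$, Theorem 2 gives the following leading terms, in the original units.

| Rung | Owner | Gap from the previous rung | Probability |
|---|---|---|---|
| 0 | $b$ | – | $0.5$ |
| 1 | $a$ | $1.009\,k^{-1/2}$ | $0.315\,k^{-1/2}$ |
| 2 | $b$ | $0.567\,k^{-3/4}$ | $0.0497\,k^{-1}$ |
| 3 | $a$ | $0.300\,k^{-7/8}$ | $0.0497\,k^{-1}$ |
| 4 | $b$ | $0.219\,k^{-15/16}$ | $0.0279\,k^{-5/4}$ |

As the rung index grows, the exponent of the probability tends to $-7/6$ for player $a$ and to $-4/3$ for player $b$. The table evaluates the asymptotic formulas and is not a simulation. The higher gaps exceed the resolution $1/k$ only for very large $k$.

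## V. Conclusion

In this paper, we have determined the deterministic part of optimal play in the GCBG, for large $k$ and $R^a>R^b>2R^a\max_iv_i$. The richer player keeps a garrison proportional to $\sqrt{v_i/k}$, and the poorer player keeps none. Above the garrison, the players alternate on a ladder whose gaps are iterated square roots. These statements hold for every equilibrium with hard budgets, because such equilibria decouple with error $O(k^{-2}\log^4k)$. We have shown that the positive rungs are narrow, but not that they are single atoms. That question, the joint law across battlefields, and the cases of equal budgets or failure of (1) are not settled here.

## References

[1] A. Ferdowsi, A. Sanjab, W. Saad, and T. Başar, "Generalized Colonel Blotto game," arXiv:1710.01381, 2017.

[2] O. Gross and R. Wagner, "A continuous Colonel Blotto game," RAND Memorandum RM-408, 1950.

[3] B. Roberson, "The Colonel Blotto game," *Economic Theory*, vol. 29, 2006.

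[4] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, 2021.

[5] B. Wang and R. Wang, "Joint mixability," *Mathematics of Operations Research*, vol. 41, 2016.

[6] V. Perchet, P. Rigollet, and T. Le Gouic, "An algorithmic solution to the Blotto game using multi-marginal couplings," arXiv:2202.07318, 2022.

[7] M. Bichler and A. Ghosh, "Efficient equilibrium computation in Colonel Blotto games," arXiv:2611.05221, 2026.

[8] D. Q. Vu, P. Loiseau, and A. Silva, "Approximate equilibria in generalized Colonel Blotto and generalized Lottery Blotto games," arXiv:1910.06559, 2019.

[9] K. Mazur, "A partial solution to continuous Blotto," arXiv:1706.08479, 2017.

[10] Y.-K. Che and I. Gale, "Difference-form contests and the robustness of all-pay auctions," *Games and Economic Behavior*, vol. 30, 2000.

[11] C. Ewerhart and G.-Z. Sun, "Equilibrium in the symmetric Hirshleifer contest: uniqueness and characterization," University of Zurich Working Paper 286, 2018.

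[12] C. Ewerhart, "A typology of military conflict based on the Hirshleifer contest," University of Zurich Working Paper 400, 2021.

[13] C. Ewerhart, "Contests with small noise and the robustness of the all-pay auction," *Games and Economic Behavior*, vol. 105, 2017.
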